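# Glivenko–Cantelli classes and the limits of semiparametric maximum likelihood for two-phase sampling

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Consistency; Glivenko–Cantelli class; heteroscedastic regression; maximum likelihood; nuisance function; overfitting; rate of convergence; two-phase sampling.

*MSC 2020:* Primary 62G20; secondary 62D10, 60F15.

**Abstract:** We study how far the consistency theorem of van der Vaart & Wellner (2001) for two-phase sampling extends to infinite-dimensional regression models. Let the conditional law of the response range over a compact family of positive densities satisfying an envelope condition. Let its dependence on the covariate be given by a function from a separable class, and let the covariate law be atomless. Then the maximum likelihood estimator of the covariate law is consistent for all true functions and all stratified Bernoulli designs if and only if the class is Glivenko–Cantelli. The same equivalence holds for the coefficients of a normal linear regression with bounded covariates and an unknown variance function bounded away from zero and infinity. With complete data, both estimators are consistent for every class. We also show that, under the hypotheses of the 2001 theorem, the estimator of a binomial proportion can converge arbitrarily slowly, even if the second phase is a simple random sample.

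## 1. INTRODUCTION

With complete data, a nuisance function can often be badly overfitted without harm to the parameter of interest. The following example shows that two-phase sampling can remove this protection.

*Example 1 (Regression with an unknown variance function).* Let $Y\mid X=x\sim N\{\theta'x,\sigma^2(x)\}$. Suppose that $X$ is bounded, includes an intercept, and has an unknown atomless law with nonsingular second moments. The coefficient $\theta$ is interior to a given compact set, and $\sigma$ is any continuous function with values in $[1,2]$. With complete data, the maximum likelihood estimator (MLE) of $\theta$ is consistent.

Now divide the $(y,x)$-space into two strata. Record the stratum of every unit, and record $(Y,X)$ with probability $p_j$ in stratum $j$. Theorem 2 below provides a true $\sigma$, two strata and probabilities $p_1,p_2>0.99$ for which the MLE of $\theta$ is inconsistent. Inverse-probability-weighted least squares is $\sqrt n$-consistent for the same data.

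Likelihood methods for such designs were developed by Breslow & Holubkov (1997), Scott & Wild (1997) and Lawless, Kalbfleisch & Wild (1999). Van der Vaart & Wellner (2001) proved consistency when the parameter set is compact and the conditional stratum probabilities are uniformly continuous. They asked for an extension to models with an infinite-dimensional parameter.

Breslow, McNeney & Wellner (2003) then proved efficiency for parametric regression models. Zeng & Lin (2014) treated transformation models for survival data, and Tao, Zeng & Lin (2017) used sieves for the conditional law of the covariates. Zou, Hu, Kremling & Näf (2026) give Hellinger bounds for nonparametric likelihood estimators with data missing at random. For weighted likelihood, see Breslow & Wellner (2007) and Saegusa & Wellner (2013). These works give sufficient conditions. We know of no necessary and sufficient condition for the two-phase MLE.

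Our aim is to give one, for models in which an unknown function of the covariate selects a member of a compact family of positive densities. Under conditions B1–B4 of Section 3, the Glivenko–Cantelli (GC) property is exactly what is needed for the estimated covariate law to be consistent under all designs. The main work is the necessity: *every* class that is not GC makes the estimator fail, for some true function and some design with two strata. We obtain the same criterion for $\theta$ in models like Example 1. We also show that the hypotheses of the 2001 theorem imply no rate of convergence, even for a parameter whose complete-data MLE is a sample mean.

The closest necessity results concern complete data. Vapnik & Chervonenkis (1991) characterized convergence of the maximized likelihood by a one-sided uniform law of large numbers. Van de Geer & Wegkamp (1996) gave necessary entropy conditions for least squares estimation of a function. Those results concern the overfitted object itself. Ours concern parameters for which, with complete data, no such condition is needed. The variance model of Example 1 goes back to Neyman & Scott (1948). Our proofs use a form of Talagrand's (1987) principle that a non-GC class shatters random samples, and a bump construction of the kind used by Birgé & Massart (1993).

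Section 2 describes the model and an identity for its likelihood. The theorems are in Section 3, examples in Section 4 and open questions in Section 5. The Appendix contains the proofs.

## 2. THE MODEL AND ITS LIKELIHOOD

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces, and let $\mathcal U$ be a compact metric space. For $u\in\mathcal U$, let $K_u$ be a law on $\mathcal Y$ with density $k(\cdot,u)$ relative to a $\sigma$-finite measure $\nu$. Given a class $\mathcal H$ of Borel maps $\eta:\mathcal X\to\mathcal U$, the model is
$$X\sim G,\qquad Y\mid X=x\sim K_{\eta(x)},\qquad \eta\in\mathcal H,$$
with $G$ unrestricted. The true parameter is $(\eta_0,G_0)$. We write $P_0$ for the true law of $Z=(Y,X)$, and $k_0(y,x)=k\{y,\eta_0(x)\}$.

A *design* consists of a Borel partition $\mathcal S_1,\dots,\mathcal S_J$ of $\mathcal Y\times\mathcal X$ into sets of positive probability, together with numbers $p_j\in(0,1]$. Put $\pi=p_j$ on $\mathcal S_j$. The pairs $(R_i,Z_i)$ are i.i.d., with $R_i\in\{0,1\}$ and $\mathrm P(R_i=1\mid Z_i)=\pi(Z_i)$. We see $Z_i$ if $R_i=1$, and otherwise only its stratum.

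Let $\mathbb P_n$ be the empirical measure of these pairs, and let $M_j$ be the number of incomplete observations in stratum $j$. Define
$$q_j(x,u)=K_u\{y:(y,x)\in\mathcal S_j\},\qquad Q_j(\eta,G)=\int q_j\{x,\eta(x)\}\,dG(x).$$
The normalized log-likelihood is
$$\ell_n(\eta,G)=\mathbb P_n\big[R\log k\{Y,\eta(X)\}+R\log G\{X\}\big]+\sum_j\frac{M_j}{n}\log Q_j(\eta,G).\tag{1}$$

The *restricted* MLE maximizes (1) over pairs in which $G$ is carried by $\mathcal X_n=\{X_i:R_i=1\}$. The *absolute* MLE maximizes it over all pairs. Maxima need not be attained, so we call $(\hat\eta_n,\hat G_n)$ a *sequence of MLEs* if $\ell_n(\hat\eta_n,\hat G_n)$ is at least the restricted supremum minus $o(1)$, almost surely. This covers exact and approximate maximizers of both kinds.

For $\mu\in(0,1]^J$, set $s_\mu(x,u)=\sum_j\mu_jq_j(x,u)$. Let $s_0(x)=s_p\{x,\eta_0(x)\}=\mathrm P(R=1\mid X=x)$, and let $\psi(t)=t-1-\log t\ge0$. The next identity is the Lagrange multiplier representation of Scott & Wild (1997), with the remainder written out.

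**PROPOSITION 1.** *Suppose that the observed covariates are distinct, that $\mu_j<1$ when $M_j>0$, and that $\mu_j=1$ when $M_j=0$. Then*
$$\ell_n(\eta,G)=c_n+\Phi_n(\eta,\mu)-\Delta_n(\eta,G,\mu),\tag{2}$$
*where $c_n$ does not depend on $(\eta,G,\mu)$ and, with $k$ and $s_\mu$ evaluated at $u=\eta(x)$,*
$$\Phi_n=\mathbb P_n\Big(R\log\frac{k\,s_0}{k_0\,s_\mu}\Big)-\sum_{M_j>0}\frac{M_j}n\log\frac{1-\mu_j}{1-p_j},$$
$$\Delta_n=\mathbb P_n\big[R\,\psi(nG\{X\}s_\mu)\big]+\sum_{M_j>0}\frac{M_j}n\,\psi\Big\{\frac{n(1-\mu_j)Q_j}{M_j}\Big\}+\int_{\mathcal X\setminus\mathcal X_n}s_\mu\,dG\ \ge0.$$

*Proof.* The linear terms of $\Delta_n$ add up to $\int s_\mu\,dG+\sum_j(1-\mu_j)Q_j=1$, and the constant terms add up to $-1$. Collecting the logarithms gives (2). □

For each $\varepsilon>0$ there is a $C$ with $|t-1|\le\varepsilon+C\psi(t)$. Hence, along any sequence with $\min_j\mu_j$ bounded away from zero,
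$$\Delta_n(\eta,G,\mu)\to0\quad\text{implies}\quad\big\|G-\mathbb P_n(R\,\delta_X/s_\mu)\big\|_{TV}\to0.\tag{3}$$

## 3. MAIN RESULTS: CONSISTENCY AND LOWER BOUNDS

Let $\bar k(y)=\sup_uk(y,u)$ and $F(y)=\sup_{u,u'}\log\{k(y,u)/k(y,u')\}$. We use the following conditions.

**B1.** The density $k$ is strictly positive, measurable in $y$ and continuous in $u$, and $K_u\ne K_{u'}$ for $u\ne u'$.

**B2.** $\int(1+F)\bar k\,d\nu<\infty$.

**B3.** Every member of $\mathcal H$ is the pointwise limit of a sequence from a fixed countable subset of $\mathcal H$.

**B4.** $G_0$ has no atoms.

Conditions B1 and B2 hold for any compact subset of the interior of the natural parameter space of a minimal exponential family. Condition B3 serves only for measurability, and holds for every class of continuous functions on a compact metric space.

We say that $\mathcal H$ is *$G_0$-GC* if $\{g\circ\eta:\eta\in\mathcal H\}$ is a $G_0$-Glivenko–Cantelli class for every continuous $g:\mathcal U\to\mathbb R$. We shall use the preservation theorem of van der Vaart & Wellner (2000) in this form: applying a continuous function to finitely many uniformly bounded GC classes gives a GC class. For Euclidean $\mathcal U$, the definition therefore says that each coordinate class is GC. Let $d_{BL}$ be the bounded Lipschitz metric for weak convergence.

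**THEOREM 1 (The covariate law).** *Suppose that B1–B4 hold.*

(i) *If $\mathcal H$ is $G_0$-GC, then for every $\eta_0\in\mathcal H$, every design and every sequence of MLEs,*
$$\int\operatorname{dist}(\hat\eta_n,\eta_0)\,dG_0\to0,\qquad\sup_{h\in\mathcal F}|(\hat G_n-G_0)h|\to0\qquad\text{a.s.},$$
*for each uniformly bounded $G_0$-GC class $\mathcal F$. In particular $d_{BL}(\hat G_n,G_0)\to0$ a.s.*

(ii) *If $\mathcal H$ is not $G_0$-GC, then there are $\eta_0\in\mathcal H$, a design with two strata and $1=p_1>p_2>0$, and $c>0$, such that every sequence of MLEs satisfies*
$$\liminf_n d_{BL}(\hat G_n,G_0)\ge c\qquad\text{a.s.}$$

With complete data the exact MLE of $G$ is the empirical distribution, whatever $\mathcal H$ is. The failure in (ii) is therefore due to the way the two-phase likelihood couples $G$ to $\eta$.

For the second theorem, let $\mathcal X\subset\{1\}\times\mathbb R^{d-1}$ be compact, and let $G_0$ be atomless with $\int xx'\,dG_0$ nonsingular. Consider the model
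$$Y\mid X=x\sim N\{\theta'x,\sigma^2(x)\},\qquad\theta\in\Theta,\quad\sigma\in\mathcal L.\tag{4}$$
Here $\Theta\subset\mathbb R^d$ is compact with $\theta_0$ in its interior. The class $\mathcal L$ consists of Borel maps into $[\sigma_-,\sigma_+]\subset(0,\infty)$ and satisfies B3. Put $\kappa=\{(2/3)\log2\}^{1/2}$.

**THEOREM 2 (The regression coefficients).** *In model (4), under the conditions just stated, the following hold for every sequence of MLEs.*

(i) *With complete data, $\hat\theta_n\to\theta_0$ a.s., for every $\mathcal L$ and every $\sigma_0\in\mathcal L$.*

(ii) *If $\mathcal L$ is $G_0$-GC, then $\hat\theta_n\to\theta_0$ a.s., for every $\sigma_0\in\mathcal L$ and every design.*

(iii) *If $\mathcal L$ is not $G_0$-GC, there is a $\sigma_0\in\mathcal L$ with the following property. Let*
$$\mathcal S_1=\{(y,x):\kappa\sigma_0(x)<y-\theta_0'x<2\kappa\sigma_0(x)\},$$
*and let $\mathcal S_2$ be its complement. There are pairs $(p_1,p_2)$ arbitrarily close to $(1,1)$ for which $\liminf_n|\hat\theta_n-\theta_0|>0$ a.s.*

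The last theorem stays within the hypotheses of van der Vaart & Wellner (2001). Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal L_\omega$ be the set of $\lambda:[0,1]^d\to[-1,1]$ with $|\lambda(x)-\lambda(x')|\le\omega(|x-x'|)$. The response is $Y=(W,V)$, where
$$W\sim\text{Bernoulli}(\theta)\ \text{ independently of }(V,X),\qquad V\mid X=x\sim N\{\lambda(x),1\},\tag{5}$$
and $(\theta,\lambda)\in[1/4,3/4]\times\mathcal L_\omega$. The strata are $\mathcal S_1=\{W=1,|V|\le1\}$ and its complement. Take $\theta_0=1/2$, $\lambda_0=0$ and $G_0$ uniform.

Here the covariate space and the parameter set are compact, and the conditional stratum probabilities are uniformly continuous. The log-likelihood ratio is continuous in the parameter and has an integrable envelope, and the true parameter is identifiable. Thus conditions C1–C5 of that paper hold, and the MLE is consistent. Exact restricted and absolute maximizers exist by compactness.

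**THEOREM 3 (No rate).** *In model (5), let $0<p_1\le1$ and $0<p_2<1$, and suppose that $n^{1/4}\omega(n^{-1/d})\to\infty$. There is a $c>0$ such that the exact restricted and absolute MLEs both satisfy*
$$\mathrm P\big\{\hat\theta_n-\theta_0\ge c\,\omega(n^{-1/d})^2\big\}\to1.$$

A concave modulus can tend to zero as slowly as we please, so the convergence can be slower than any prescribed rate. For Lipschitz functions and $d\ge5$, the error is at least of order $n^{-2/d}$. The case $p_1=p_2$ is included. In that case the complete cases are a simple random sample, and their average of $W$ is $\sqrt n$-consistent. Adding the first-phase counts to the correctly specified likelihood destroys this rate.

## 4. EXAMPLES

*Example 2 (Monotone binary regression).* Let $K_u$ be Bernoulli$(u)$ with $u\in[c,1-c]$, where $0<c<1/2$. Let $\mathcal H$ consist of the continuous, coordinatewise nondecreasing functions on $[0,1]^2$. This class is not totally bounded in the uniform norm, so the 2001 conditions fail for case-control strata.

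On an $m\times m$ grid, the average oscillation of any $\eta\in\mathcal H$ over the cells is at most $2/m$, by telescoping along diagonals. Hence the bracketing numbers are finite when $G_0$ is absolutely continuous, and Theorem 1(i) applies.

Suppose instead that an atomless $G_0$ gives positive mass to the line $x_1+x_2=1$. For Lipschitz $g$ and large $L$, the function $g(x_1)+L(x_1+x_2-1)$, truncated to $[c,1-c]$, belongs to $\mathcal H$. Comparing a constant $g$ with one that has narrow spikes at the sample points, and letting $L\to\infty$, shows that $\mathcal H$ is not GC. Theorem 1(ii) applies.

*Example 3 (One real nuisance parameter).* In (4), let $X=(1,T)$ with $T$ uniform on $[0,1]$, and let $\sigma(x)=2+\sin\tau t$ with $\tau\in\mathbb R$. By Kronecker's approximation theorem, there are almost surely arbitrarily large $\tau$ for which all the $\sin\tau T_i$, $i\le n$, are close to 1. The class is not GC, and Theorem 2(iii) applies. Finite dimension alone gives no protection.

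*Example 4 (Vanishing densities).* Let $K_u$ be Bernoulli$(u)$ with $u\in[0,1]$. Let $\mathcal H$ contain all continuous maps of $[0,1]$ into itself, and let $G_0$ be atomless. Over all laws of $Z$, the likelihood is maximized by the post-stratified empirical measure. This measure belongs to the model, since we may take $\hat\eta_n(X_i)=Y_i$. The exact MLE of $G$ is therefore consistent for every design, although $\mathcal H$ is not GC. So Theorem 1(ii) does not extend to all families whose densities may vanish.

## 5. DISCUSSION AND FURTHER PROBLEMS

Theorems 1 and 2 also hold for basic stratified sampling, as statements in probability. In that scheme, $n_j$ of the $N_j$ units in stratum $j$ are drawn without replacement. We assume that $n_j$ is determined by the first-phase counts, that $n_j/N_j\to p_j$ a.s., and that $n_j=N_j$ if $p_j=1$.

To see this, attach independent uniform variables to the units. In stratum $j$, select either those below $p_j$ or the $n_j$ smallest. The two samples almost surely differ in $o(n)$ units. The proofs use only limits of the $M_j/n$ and of averages with integrable envelopes, and these limits are unchanged.

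The unfavourable designs in Theorems 1 and 2 depend on the true law. In Theorem 1(ii) the strata are finely interlaced in $x$, and $p_2$ may be small. We have not characterized consistency for a single prescribed design. Nor do we treat likelihoods that put point masses on the response, as in the Cox model. It also remains open whether the lower bound of Theorem 3 is the exact rate for a given $\omega$.

## APPENDIX: PROOFS FOR SECTION 3

We first describe the possible limits of fitted values when $\eta$ is chosen after seeing the data. These limits are Young measures (Valadier 1990).

For a Markov kernel $\gamma$ from $\mathcal Y\times\mathcal X$ to $\mathcal U$, let $E_\gamma$ denote expectation when $Z\sim P_0$ and $U\mid Z\sim\gamma(Z,\cdot)$. We identify $\gamma$ with the law of $(Z,U)$. The set of these laws is weakly compact.

An *integrand* is a function $f(z,u)$, measurable in $z$ and continuous in $u$, with $P_0\sup_u|f|<\infty$. Bounded continuous functions are dense among integrands for this norm. So are finite sums $\sum_l1_{B_l}(z)g_l(u)$ with $g_l$ continuous. In particular, $E_\gamma f$ is continuous in $\gamma$.

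A sequence $\eta_n\in\mathcal H$, possibly depending on the data, *realizes* $\gamma$ if
$$\mathbb P_n\big[Rf\{Z,\eta_n(X)\}\big]\to E_\gamma(\pi f)\tag{6}$$
for all bounded continuous $f$. By tightness, almost surely every sequence has a subsequence that realizes some $\gamma$.

By approximation and the strong law for the envelopes of the errors, (6) extends to any given integrand, outside a null set that depends only on that integrand. Suppose the integrand also depends on a parameter in a compact metric space, jointly continuously with $u$ and with an integrable envelope. The strong law for its modulus of continuity then makes (6) uniform in that parameter.

A *field* is a measurable map $D$ from $\mathcal X$ to the nonempty closed subsets of $\mathcal U$. The maximum of an integrand over $u\in D(x)$ is measurable and is attained by a measurable selection (Aliprantis & Border 2006, Theorem 18.19). Call $D$ *free* if, for every $m$ and $G_0^m$-almost every $(x_1,\dots,x_m)$,
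$$D(x_1)\times\dots\times D(x_m)\subset\text{closure of }\{(\eta(x_1),\dots,\eta(x_m)):\eta\in\mathcal H\}.$$
The *field of a measure* on $\mathcal X\times\mathcal U$ assigns to $x$ the support of the conditional law given $x$. Let $\mathcal G$ be the set of $\gamma$ under which $U\in D(X)$ a.s. for some free $D$. Equivalently, the law of $(X,U)$ has a free field.

The first lemma is a version of Talagrand's (1987) shattering principle. We include a proof of the form we need. Let $\mathbb G_n$ be the empirical measure of $X_1,\dots,X_n$.

**LEMMA A.1.** *Assume B3. Let $\Lambda_n\to\Lambda$ weakly on $\mathcal X\times\mathcal U$, possibly along a subsequence, and let $H_n$ be the $\mathcal X$-marginal of $\Lambda_n$. The field of $\Lambda$ is free in each of the following cases.*

(a) *$H_n=G_0$, and each $\Lambda_n$ has a free field.*

(b) *Each $\Lambda_n$ is carried by the graph of a member of $\mathcal H$, the marginals are $H_n=\mathbb P_n(R\delta_X)$ or $H_n=(\mathbb G_n+G_0)/2$, and the data lie outside a fixed null set.*

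*Proof.* The marginal $H$ of $\Lambda$ is $G_0$ or $s_0G_0$. It is equivalent to $G_0$ and bounded by it. Let $O\subset\mathcal U^m$ be a product of sets from a countable base, and put
$$E_O=\{x\in\mathcal X^m:(\eta(x_1),\dots,\eta(x_m))\notin O\text{ for all }\eta\in\mathcal H\}.$$
This is a Borel set by B3. An open set has positive measure exactly when it meets the support. Hence the field of $\Lambda$ is free if and only if $\Lambda^m(E_O\times O)=0$ for all $m$ and $O$. In both cases of the lemma, $\Lambda_n^m(E_O\times O)=0$.

Choose open sets $V_l\supset E_O$ with $G_0^m(V_l\setminus E_O)<1/l$. We have $H_n^m(V_l\setminus E_O)\to H^m(V_l\setminus E_O)$. In case (b) this follows from the strong law for V-statistics with bounded kernels, used countably many times. By the portmanteau theorem,
$$\Lambda^m(E_O\times O)\le\liminf_n\Lambda_n^m(V_l\times O)\le\lim_nH_n^m(V_l\setminus E_O)\le1/l.$$
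Let $l\to\infty$. □

**LEMMA A.2.** *Assume B3. The set $\mathcal G$ is compact. Almost surely, every kernel realized along a subsequence belongs to $\mathcal G$. Each given $\gamma\in\mathcal G$ is almost surely realized by some sequence in $\mathcal H$.*

*Proof.* The first two assertions follow from Lemma A.1. For the third, enlarge the probability space and draw $U_i\sim\gamma(Z_i,\cdot)$ independently. By freeness, there are almost surely $\eta_n\in\mathcal H$ with $\operatorname{dist}\{\eta_n(X_i),U_i\}<1/n$ for all $i\le n$. The strong law for $(R_i,Z_i,U_i)$ shows that $\eta_n$ realizes $\gamma$. By Fubini's theorem, such a sequence exists for almost all data. □

The next lemma is close to the necessity result of Vapnik & Chervonenkis (1991), expressed in terms of a free field.

**LEMMA A.3.** *If B1–B3 hold and $\mathcal H$ is not $G_0$-GC, there are $\eta_0\in\mathcal H$ and a free field $D^*$ with*
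$$\delta:=P_0\log\max_{u\in D^*(X)}\frac{k(Y,u)}{k_0(Y,X)}>0.$$

*Proof.* For some continuous $g$, the supremum of $|(\mathbb G_n-G_0)g\circ\eta|$ over $\mathcal H$ fails to tend to zero with positive probability. Fix such an outcome, outside the null set of Lemma A.1 and with $\mathbb G_n\to G_0$ weakly. There are then $\eta_n\in\mathcal H$ such that, along a subsequence, the images of $\mathbb G_n$ and $G_0$ under $x\mapsto(x,\eta_n(x))$ converge to distinct limits $\Lambda'$ and $\Lambda''$. Both limits have marginal $G_0$.

The field $D^*$ of $(\Lambda'+\Lambda'')/2$ is free by Lemma A.1. Since $\Lambda'\ne\Lambda''$, it has at least two points on a set of positive measure. Define
$$I^*(x,u)=\int k(y,u)\log\max_{u'\in D^*(x)}\frac{k(y,u')}{k(y,u)}\,d\nu(y).$$
This is a bounded integrand by B1 and B2. For $u\in D^*(x)$ it is nonnegative, and it is positive if $D^*(x)$ contains another point. Thus $\int I^*\{x,\eta_n(x)\}\,dG_0\to\Lambda''I^*>0$ along the subsequence. Take for $\eta_0$ a sufficiently late member of it. □

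**Proof of Theorem 1(i).** Almost surely, $\mu=p$ is eventually admissible in (2). Let $\tilde G_n=\mathbb P_n(R\delta_X/s_0)$, whose total mass tends to 1. At $\eta_0$ and the normalized $\tilde G_n$, we have $\Phi_n=0$ and, by the strong law, $\Delta_n\to0$. Therefore
$$\Phi_n(\hat\eta_n,p)-\Delta_n(\hat\eta_n,\hat G_n,p)\ge-o(1).\tag{7}$$

For any integrand $f$, the functions $Rf\{Z,\eta(X)\}$, $\eta\in\mathcal H$, form a GC class. This follows from the preservation theorem and approximation by the finite sums described above. Hence, uniformly in $\eta$,
$$\Phi_n(\eta,p)=-\int I\{x,\eta(x)\}\,dG_0(x)+o(1).$$
Here $I(x,u)$ is $s_0(x)$ times the Kullback–Leibler divergence between the conditional densities $\pi k_0/s_0$ and $\pi k(\cdot,u)/s_p(x,u)$.

By (7), both $\int I\{x,\hat\eta_n(x)\}\,dG_0$ and $\Delta_n$ tend to zero. The function $I(x,\cdot)$ is continuous on the compact set $\mathcal U$ and vanishes only at $\eta_0(x)$. So $\hat\eta_n\to\eta_0$ in $G_0$-measure, which gives the first assertion.

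Another use of the uniform law gives $\mathbb P_nR|s_p\{X,\hat\eta_n(X)\}-s_0(X)|\to0$. With (3), this yields $\|\hat G_n-\tilde G_n\|_{TV}\to0$. Finally, $\sup_{\mathcal F}|(\tilde G_n-G_0)h|\to0$ by the preservation theorem. □

For the converse we use designs with two strata and $(p_1,p_2)=(1,\rho)$, $\rho<1$. We require $\mathcal S_2\supset\mathcal Y\times\mathcal X_0$ for some Borel set $\mathcal X_0$ with $G_0(\mathcal X_0)>0$. For $0<r<1$, write $s_r=r+(1-r)q_1$ for $s_{(1,r)}$. With $b=P_0(1-\pi)$, define
$$\Phi(\gamma,r)=E_\gamma\Big(\pi\log\frac{k\,s_0}{k_0\,s_r}\Big)-b\log\frac{1-r}{1-\rho},\qquad\Psi(\gamma)=\min_r\Phi(\gamma,r).\tag{8}$$
The function $\Phi$ is convex in $r$, and
$$(1-r)\,\partial_r\Phi(\gamma,r)=1-E_\gamma(\pi/s_r).\tag{9}$$
The expectation in (9) is strictly decreasing in $r$ and lies between $\rho G_0(\mathcal X_0)/r$ and $(1-b)/r$. So there is a unique minimizer $r(\gamma)$, and it lies in $[\rho G_0(\mathcal X_0),1-b]$. Define a probability measure $G_\gamma$ by
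$$G_\gamma h=E_\gamma\{h(X)\pi/s_{r(\gamma)}\}.$$
The maps $\Psi$, $r(\cdot)$ and $\gamma\mapsto G_\gamma$ are continuous.

**LEMMA A.4.** *Assume B1–B4 and a design of the form just described. Almost surely, every subsequence of $\hat G_n$ has a further subsequence converging weakly to $G_\gamma$, for some maximizer $\gamma$ of $\Psi$ over $\mathcal G$.*

*Proof.* Formula (9) also holds for $\Phi_n$. Its minimizer $r_n(\eta)$ therefore solves $\mathbb P_n(R/s_r)=1$ and lies in $[\mathbb P_nR1_{\mathcal X_0},\mathbb P_nR]$. At this value of $r$, the measure $G=\mathbb P_n(R\delta_X/s_r)$ is a probability measure, and
$$(1-r)Q_2=1-\int s_r\,dG=M_2/n.$$
Thus $\Delta_n=0$, and the restricted supremum of $\ell_n$ equals $c_n+\sup_\eta\min_r\Phi_n$.

By (2), $\hat\eta_n$ maximizes $\min_r\Phi_n$ up to $o(1)$, and $\Delta_n\to0$ at the MLE with $r=r_n(\hat\eta_n)$. Pass to a subsequence along which $\hat\eta_n$ realizes some $\gamma$. By Lemma A.2 and (6), $\gamma$ maximizes $\Psi$ over $\mathcal G$, and $r_n(\hat\eta_n)\to r(\gamma)$. Now apply (3), and then (6) to $h/s_r$ for $h$ in a countable convergence-determining class. □

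**Proof of Theorem 1(ii).** Take $\eta_0$, $D^*$ and $\delta$ from Lemma A.3. By Lemma A.4 and compactness, it suffices to find a design for which no maximizer $\gamma$ has $G_\gamma=G_0$.

The difficulty is that the maximizer changes with the design. We therefore interlace many stratifications of $\mathcal Y$ so finely that, in the limit, one free field must serve for all of them.

*Step 1: Cells in the response space.* Let $m$ be the finite measure with density $F\bar k$. Fix $u_*\in\mathcal U$ and put $K=K_{u_*}$. Choose $\varepsilon\in(0,1/3)$ with
$$4\varepsilon-\log(1-3\varepsilon)<\delta/2.\tag{10}$$
Choose $C>0$ with $m(F>C)<\varepsilon$, and put $T=e^{2C}/\varepsilon$. Then choose $\zeta\in(0,\varepsilon]$ with $(e^{4\zeta}-1)(T+1)e^C\le\varepsilon$.

There are $\alpha\in(0,1]$ and finitely many disjoint Borel *cells* in $\{F\le C\}$ that cover $\mathcal Y$ up to $m$-measure $2\varepsilon$, each of one of two types:

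(a) a single point of $K$-mass at least $\alpha$;

(b) a set of $K$-mass $\alpha$ on which $y\mapsto\log\{k(y,\cdot)/k(y,u_*)\}\in C(\mathcal U)$ has oscillation at most $\zeta$.

Indeed, $C(\mathcal U)$ is separable, so $\{F\le C\}$ splits into the atoms of $K$ and countably many atomless pieces of oscillation at most $\zeta$. Keep finitely many atoms and pieces, and cut the pieces into sets of mass $\alpha$. The remainders have $K$-mass $O(\alpha)$. Their $m$-mass is small for small $\alpha$, since $m\ll K$.

Define $\rho$ by $\rho/(1-\rho)=\alpha/T$. Then $\rho\le\alpha/T\le\varepsilon$.

*Step 2: The designs.* Let $\Xi$ consist of the cells together with $\emptyset$ and $\mathcal Y$. Give its elements positive probabilities $\beta_A$, with $\beta_{\mathcal Y}$ so close to 1 that
$$\beta_{\mathcal Y}\delta-(1-\beta_{\mathcal Y})m(\mathcal Y)\ge\delta/2.\tag{11}$$
By B4 there is a Borel map $\tau$ such that $\tau(X)$ is uniform on $[0,1)$. Let $\chi:[0,1)\to\Xi$ be a step function with law $\beta$, and put $\xi_l(x)=\chi\{l\tau(x)\bmod1\}$. Design $l$ has $\mathcal S_1=\{(y,x):y\in\xi_l(x)\}$, probabilities $(1,\rho)$, and $\mathcal X_0=\{\xi_l=\emptyset\}$. Write $\Phi_l$ and $\Psi_l$ for its criteria (8).

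By the Riemann–Lebesgue lemma for periodic functions,
$$P_0\,g\{Z,\xi_l(X)\}\to\sum_{A\in\Xi}\beta_AP_0\,g(Z,A)\quad\text{for integrable }g.\tag{12}$$
Accordingly, let $\xi\sim\beta$ be independent of $Z$, and allow kernels $\gamma$ to depend on $(Z,\xi)$. Define $\Phi_\infty$ and $\Psi_\infty$ by (8), with $b=E(1-\pi)$ and
$$\pi=\rho+(1-\rho)1_\xi(Y),\quad s_r=r+(1-r)K_U(\xi),\quad s_0=E(\pi\mid X,\xi).$$
Formula (9) and uniqueness of the minimizer remain valid. For all $l\le\infty$, the minimizers lie in $[\rho\beta_\emptyset,1-(1-\rho)\beta_\emptyset]$.

Suppose, for a contradiction, that every design $l$ has a maximizer $\gamma_l$ with $G_{\gamma_l}=G_0$. Evaluating both measures on $\mathcal X_0$ gives $r(\gamma_l)=\rho$.

*Step 3: Passage to the limit.* Along a subsequence, the laws of $(Z,\xi_l(X),U)$ under $\gamma_l$ converge. By (12), the limit is given by a kernel $\gamma$ depending on $(Z,\xi)$. By Lemma A.1(a), the limiting law of $(X,U)$ has a free field $D$. Expectations of integrands, now with $\Xi\times\mathcal U$ in place of $\mathcal U$, converge. Hence
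$$v:=\lim_l\Psi_l(\gamma_l)=\Phi_\infty(\gamma,\rho).$$
Apply $G_{\gamma_l}=G_0$ to the functions $h1\{\xi_l=A\}$, with $h$ bounded and measurable, and pass to the limit. This gives
$$E_\gamma(\pi/s_\rho\mid X,\xi)=1.\tag{13}$$
By (9), $\rho$ minimizes $\Phi_\infty(\gamma,\cdot)$, so $v=\Psi_\infty(\gamma)$.

Let $\gamma'$ be any kernel depending on $(Z,\xi)$ that is carried by a free field. Substituting $\xi_l(X)$ for $\xi$ gives $\gamma_l'\in\mathcal G$. By (12), $\Phi_l(\gamma'_l,r)\to\Phi_\infty(\gamma',r)$, and by convexity the convergence is locally uniform in $r$. Since $\gamma_l$ is a maximizer,
$$\Psi_\infty(\gamma')\le v.\tag{14}$$

*Step 4: The value $v$ is at least $\delta/2$.* Define $\gamma'$ as follows. If $\xi=\mathcal Y$, let $U$ maximize $k(Y,\cdot)$ over $D^*(X)$. Otherwise let $U$ be a fixed measurable selection of $D^*(X)$. In both cases $s_r$ is a function of $(X,\xi)$. Using $\log t\ge1-1/t$, we find for every $r$ that
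$$\begin{aligned}\Phi_\infty(\gamma',r)-E_{\gamma'}\log\frac k{k_0}&=E_{\gamma'}\Big\{s_0\log\frac{s_0}{s_r}+(1-\pi)\log\frac{(1-\rho)k_0}{(1-r)k}\Big\}\\&\ge E_{\gamma'}\{s_0-s_r+1-s_0-(1-r)K_U(\mathcal Y\setminus\xi)\}=0.\end{aligned}$$
By (11), $E_{\gamma'}\log(k/k_0)\ge\delta/2$. So (14) gives $v\ge\delta/2$.

*Step 5: Under $\gamma$, $U$ almost surely maximizes $k/s_\rho$ over $D(X)$.* Let $\gamma^\circ$ select such a maximizer measurably. Let $r_t$ be the minimizing $r$ for the mixture $(1-t)\gamma+t\gamma^\circ$. By (14),
$$v\ge(1-t)\Phi_\infty(\gamma,r_t)+t\Phi_\infty(\gamma^\circ,r_t)\ge(1-t)v+t\Phi_\infty(\gamma^\circ,r_t).$$
As $t\downarrow0$, uniqueness of the minimizer gives $r_t\to\rho$. Hence $\Phi_\infty(\gamma^\circ,\rho)\le\Phi_\infty(\gamma,\rho)$, which proves the claim.

*Step 6: The value $v$ is less than $\delta/2$.* Fix a cell $A$, and an $x$ such that (13) and Step 5 hold given $X=x$ and $\xi=A$. Put
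$$a=K_{\eta_0(x)}(A),\quad L(u)=K_u(A)/a,\quad L^*=\max_{u\in D(x)}L(u),\quad t=\alpha/(Ta).$$
Then $a\ge e^{-C}\alpha$, $L\ge e^{-C}$ and $s_\rho=(1-\rho)a\{t+L(u)\}$.

Suppose that $A$ is of type (b). Then $1/t\le Te^C$, and for $y\in A$ the ratio $k(y,u)/k_0(y,x)$ is within a factor $e^{2\zeta}$ of its average $L(u)$. On $\{Y\in A\}$, Step 5 therefore gives
$$\frac{L(U)}{t+L(U)}\ge e^{-4\zeta}\frac{L^*}{t+L^*}.$$
Rearranging,
$$\frac1{L(U)}\le\frac1{L^*}+(e^{4\zeta}-1)\Big(\frac1t+\frac1{L^*}\Big)\le\frac1{L^*}+\varepsilon.$$
For type (a) the ratio equals $L(u)$, so $L(U)=L^*$ on $\{Y\in A\}$ and the final bound holds again.

Split (13) according to whether $Y\in A$. This gives
$$1-\rho=E_\gamma\Big[\frac{\pi}{a\{t+L(U)\}}\,\Big|\,X=x,\xi=A\Big]\le\frac1{L^*}+\varepsilon+\frac{\rho e^C}a\le\frac1{L^*}+2\varepsilon.$$
So $L^*\le1/(1-3\varepsilon)$.

Let $k^*(y,x)=\max_{u\in D(x)}k(y,u)$. We have shown that $k^*/k_0\le e^{2\varepsilon}/(1-3\varepsilon)$ for almost every $x$ and every $y$ in a cell. For other $y$ we have $\log^+(k^*/k_0)\le F(y)$. Consequently
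$$P_0\log^+(k^*/k_0)\le4\varepsilon-\log(1-3\varepsilon).$$
Finally, (13) gives $E_\gamma\{\pi\log(s_0/s_\rho)\}\le E_\gamma\{\pi(s_0/s_\rho-1)\}=0$. Therefore
$$v=\Phi_\infty(\gamma,\rho)\le P_0\log^+(k^*/k_0)<\delta/2,$$
by (10). This contradicts Step 4. □

**Proof of Theorem 2.** Part (ii) follows from Theorem 1(i) with $\eta(x)=(\theta'x,\sigma(x))$, since $\int xx'\,dG_0$ is nonsingular.

For the other parts, define free fields and $\mathcal G$ from the class $\mathcal L$, and treat $\theta$ as an additional compact parameter in (6). Lemmas A.1 and A.2 apply, since they do not use the form of $P_0$. Let $\varphi_u$ be the $N(0,u^2)$ density and let $e=Y-\theta_0'X$. Let $w_\rho$ equal 1 on $\mathcal S_1$ and $\rho$ on $\mathcal S_2$, and put
$$N_\rho(\theta,\gamma)=E_\gamma\big[w_\rho\log\{\varphi_U(Y-\theta'X)/k_0\}\big].$$
If $p_2=\rho p_1$, then $p_1N_\rho$ is the limit of the complete-case log-likelihood ratio with no correction for selection.

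*Step 1: Every maximizer of $N_1$ over $\Theta\times\mathcal G$ has $\theta=\theta_0$.* Let $\gamma$ be carried by the free field $D$. The function $g_x(t)=\max_{u\in D(x)}\log\varphi_u(t)$ is a strictly decreasing function of $|t|$. For $c\ne0$, the variable $|e-c|$ is strictly stochastically larger than $|e|$, given $X$. So for $\theta\ne\theta_0$,
$$N_1(\theta,\gamma)\le P_0\{g_X(Y-\theta'X)-\log k_0\}<P_0\{g_X(e)-\log k_0\}.$$
The right side is $N_1(\theta_0,\gamma^\circ)$, where $\gamma^\circ\in\mathcal G$ selects a maximizer of $\varphi_u(e)$ over $D(X)$ as a function of $(|e|,X)$.

With complete data, Lemma A.2 shows that every subsequential limit $(\theta,\gamma)$ of the MLEs maximizes $N_1$. This proves (i).

*Step 2: For $\rho<1$, no maximizer of $N_\rho$ has $\theta=\theta_0$.* If $(\theta_0,\gamma)$ were a maximizer, then so would be $(\theta_0,\gamma^\circ)$. Under $\gamma^\circ$, symmetry gives $E(e/U^2)=0$. The derivative of $N_\rho(\cdot,\gamma^\circ)$ with respect to the intercept at $\theta_0$ is therefore
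$$E_{\gamma^\circ}(w_\rho e/U^2)=(1-\rho)E_{\gamma^\circ}(1_{\mathcal S_1}e/U^2)>0.$$
This is impossible, because $\theta_0$ is interior to $\Theta$.

*Step 3: The sampling probabilities.* Apply Lemma A.3 to the family $\varphi_u$ with response $e$. It gives $\sigma_0\in\mathcal L$ for which $\max N_1>0$. Let $q_1(x;\theta,u)$ be the probability that $N(\theta'x,u^2)$ gives to the section of $\mathcal S_1$ at $x$. Define
$$H_\rho(\theta,\gamma)=E_\gamma\{w_\rho\,q_1(X;\theta,U)\}/P_0w_\rho.$$

By differentiation and the choice of $\kappa$, the probability that $N(0,t^2)$ gives to $(\kappa,2\kappa)$ has a unique maximum, at $t=1$. Its value is $h_0=P_0(\mathcal S_1)$. At a maximizer of $N_1$ we have $\theta=\theta_0$, and $U\ne\sigma_0(X)$ with positive probability because $N_1>0$. Hence $H_1<h_0$ at every such maximizer.

Limits of maximizers of $N_\rho$ as $\rho\uparrow1$ maximize $N_1$. By compactness there is thus a $c>0$ such that, for all $\rho$ near 1, any maximizer $(\theta_\rho,\gamma_\rho)$ of $N_\rho$ has
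$$H:=H_\rho(\theta_\rho,\gamma_\rho)\in(0,h_0-c].$$
Fix such a maximizer for each $\rho<1$ near 1, and set
$$a=\frac{H(1-h_0)}{(1-H)h_0},\qquad p_1=\frac{1-a}{1-\rho a},\qquad p_2=\rho p_1.$$
Then $p_1,p_2\in(0,1)$. Both tend to 1 as $\rho\uparrow1$, since $a$ is bounded away from 1. Moreover $1-p_1=a(1-p_2)$, so
$$M_1/(M_1+M_2)\to H\quad\text{a.s.}\tag{15}$$

*Step 4: In this design the MLE makes no correction for selection.* Up to a term free of the parameters, $\ell_n$ equals
$$\mathbb P_n\Big\{R\log\frac{\varphi_{\sigma(X)}(Y-\theta'X)}{k_0}\Big\}+\mathbb P_n\big[R\log(|\mathcal X_n|\,G\{X\})\big]+\sum_{j=1}^2\frac{M_j}n\log\frac{(M_1+M_2)Q_j}{M_j}.$$
The last two terms are nonpositive by Jensen's inequality.

Evaluate this expression at $\theta_\rho$, a sequence $\sigma_n$ realizing $\gamma_\rho$, and the uniform distribution on $\mathcal X_n$. The first term tends to $p_1\max N_\rho$, and the second is zero. The third tends to zero by (15), because $Q_1\to H$.

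At the MLE, the first term is therefore at least $p_1\max N_\rho-o(1)$. By Lemma A.2, every subsequential limit $(\theta,\gamma)$ of the MLEs maximizes $N_\rho$. By Step 2, $\theta_0$ is not a limit point of $\hat\theta_n$. This proves (iii). □

**Proof of Theorem 3.** Positive constants $c$ and $C$ may change from line to line. Put $a_n=\omega(n^{-1/d})$ and $h(u)=\mathrm P\{|N(u,1)|\le1\}$. For $|u|\le1$ we have $cu^2\le h(0)-h(u)\le Cu^2$.

With $H=\int h(\lambda)\,dG$, the log-likelihood is, up to a constant,
$$\mathbb P_nR\{V\lambda(X)-\lambda^2(X)/2\}+\mathbb P_nR\log G\{X\}+\Gamma_n(\theta,H),\tag{16}$$
where
$$\Gamma_n=\mathbb P_nR\{W\log\theta+(1-W)\log(1-\theta)\}+\frac{M_1}n\log(\theta H)+\frac{M_2}n\log(1-\theta H).$$
The first and second derivatives of $\Gamma_n$ are bounded by a constant on $[1/4,3/4]\times[h(1),h(0)]$.

At an exact maximizer, the derivative of $n\ell_n$ along $(1-t)\hat G_n+t\delta_{X_i}$ at $t=0$ is nonpositive for each $X_i\in\mathcal X_n$. This derivative is at least $1/\hat G_n\{X_i\}-n$. Thus $\hat G_n\{X_i\}\ge1/n$, and
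$$d_n:=h(0)-\hat H_n\ge c\,\mathbb P_nR\hat\lambda_n^2(X).\tag{17}$$

Divide $[0,1]^d$ into cubes of side $t_n=1/\lceil n^{1/d}\rceil$. Let $g(x)$ be half of $\omega$ evaluated at the distance from $x$ to the union of their boundaries. On each cube $B$, put $\lambda^*=\pm g$, with the sign of $\sum_{X_i\in B}R_iV_ig(X_i)$.

Then $|\lambda^*|\le a_n$ and $\lambda^*\in\mathcal L_\omega$. Within a cube, the required modulus follows from subadditivity of $\omega$. For $x,x'$ in different cubes, both $g(x)$ and $g(x')$ are at most $\omega(|x-x'|)/2$.

Consider
$$T_n=\mathbb P_nRV\lambda^*(X)=\frac1n\sum_B\Big|\sum_{X_i\in B}R_iV_ig(X_i)\Big|.$$
There are at least $n$ cubes, each of volume between $2^{-d}/n$ and $1/n$. With probability at least $c$, a given cube contains exactly one unit, and that unit is complete, has $|V_i|\ge1$, and lies at least $t_n/4$ from the boundary. By concavity, $g(X_i)\ge a_n/16$ in that case. Hence $ET_n\ge ca_n$.

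Replacing unit $i$ by an independent copy changes $T_n$ by at most $a_n(|V_i|+|V_i'|)/n$. The Efron–Stein inequality gives $\operatorname{var}T_n\le Ca_n^2/n$. So $T_n\ge ca_n$ with probability tending to one.

Now compare (16) at the MLE with its value at $\hat\theta_n$, $\lambda^*$ and the uniform distribution on $\mathcal X_n$. The uniform distribution maximizes the middle term, and the resulting $H$ is within $Ca_n^2$ of $h(0)$. By (17) and the Cauchy–Schwarz inequality,
$$C(\mathbb P_nV^2)^{1/2}d_n^{1/2}+Cd_n\ge T_n-Ca_n^2.$$
Since $d_n\le1$ and $a_n\to0$, it follows that $d_n\ge ca_n^2$ with probability tending to one.

The score $\partial_\theta\Gamma_n\{\theta_0,h(0)\}$ is an average of bounded i.i.d. variables with mean
$$h(0)\{(p_1-p_2)+(1-p_1)-(1-p_2)\}=0.$$
Also $\partial_H\partial_\theta\Gamma_n=-(M_2/n)(1-\theta H)^{-2}\le-M_2/n$, and $M_2/n$ has a positive limit. Since $\sqrt n\,a_n^2\to\infty$, with probability tending to one
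$$\partial_\theta\Gamma_n(\theta_0,\hat H_n)\ge(M_2/n)\,d_n-O_P(n^{-1/2})\ge ca_n^2.$$
The estimator $\hat\theta_n$ maximizes the concave function $\Gamma_n(\cdot,\hat H_n)$, whose second derivative is bounded. Therefore $\hat\theta_n\ge\theta_0+ca_n^2$ with probability tending to one. □
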